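# Ridge Structure of Poisoned Deep Networks with a Dense First Layer and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Granziol and Flynn showed that the input Hessian of a poisoned ridge regression aligns with the trigger, and left deep networks to experiment. We prove that ridge structure is forced in every network with a dense, weight-decayed first layer, whatever layers follow it. The inputs are assumed to be a low-dimensional signal, which includes the poison, plus Gaussian noise with non-singular covariance.

At every local minimum of the population risk with an unpenalised first-layer bias, the first layer is a rotation of ridge regression vectors. The mean input Hessian is then that of a multi-output ridge regression, and its spectrum decays geometrically. An effective additive trigger that is uncorrelated with the clean signal must leave an inverse-polynomial trace in the input gradient on unpoisoned data.

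For finite samples and bounded losses, we prove an approximate ridge form for every near-global minimiser, along prescribed directions below the top of the noise spectrum. Its constants do not depend on dimension, width or depth, and it needs neither convexity nor smoothness.

## 1 Introduction

A model trained on collected data inherits whatever an attacker has placed there. In a backdoor attack, a few examples are stamped with a trigger and relabelled, and the model learns to obey the trigger [Gu et al., 2017]. An attacker who writes the weights can hide such behaviour [Hong et al., 2022, Goldwasser et al., 2022]. A poisoner, however, must accept the weights that training returns. This raises the question of what training forces those weights to reveal.

Existing answers concern particular solvable models. Granziol and Flynn [2025] propose the Hessian with respect to the input as a diagnostic and analyse it for ridge regression. Granziol [2026] treats kernel regression with clustered poisons, Flynn et al. [2026] treat convex generalised linear models, and Seddik and Seddik [2026] solve a quadratic neuron with a fixed feature direction. Granziol and Flynn name the lack of a theory for deep architectures as a limitation. They also report an unexplained smearing of the trigger over several eigenvectors.

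We give such a theory for networks with a dense, weight-decayed first layer, trained on a low-dimensional signal plus Gaussian noise. The later layers are arbitrary.

The closest structural result is that of Tsikouras et al. [2026], building on Mousavi-Hosseini et al. [2023]. For isotropic Gaussian inputs and smooth losses, they show that second-order stationary points of the population risk have first-layer weights in the signal subspace. We borrow their idea of combining Stein's lemma with optimality in the bias. For general covariance the weights leave that subspace, and we characterise exactly where they go. The observation that Gaussian inputs turn a nonlinear fit into a linear one goes back to Brillinger [1982] and Li and Duan [1989].

When dimension and sample size are comparable, ridge-type formulas are known for convex losses [Loureiro et al., 2021]. Precise results for non-convex losses concern a fixed number of linear indices and need conditions such as replica symmetry or a trivial landscape [Vilucchio et al., 2025, Montanari and Saeed, 2026]. Those works compute limiting coefficients. We obtain only the form of the solution, but at any width and depth and with no landscape condition.

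Section 2 motivates the role of stationarity. Section 3 treats local minima of the population risk, and Section 4 treats finite samples. Full proofs are in Appendix A.

## 2 Motivation

Write the loss of a network as
$$L(x,y)=\ell(Wx+c,\,y),\qquad W\in\mathbb R^{m\times p},\quad c\in\mathbb R^m,$$
where $\ell$ absorbs every later layer and the loss function. Training adds the penalty $\frac\lambda2\|W\|_F^2$ with $\lambda>0$. A trigger is a shift $x\mapsto x+\alpha v$ with $\|v\|=1$ and $\alpha>0$.

### 2.1 Why efficacy alone gives no useful signature

Suppose that $v^\top x\sim N(0,\sigma^2)$ on clean data. Add the unit $\frac{2\Delta}{\alpha}\max(0,v^\top x-\alpha/2)$ to the target logit of a clean network. For $\alpha\gg\sigma$, the trigger now raises that logit by about $\Delta$. Yet the unit is active on a clean input with probability at most $e^{-\alpha^2/8\sigma^2}$, and at all other clean inputs every input derivative is unchanged. A useful guarantee must therefore use the fact that the network was trained.

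### 2.2 An intuitive picture: the clean data push back

Take any finite training set in which $v^\top x_i=0$ for clean points and $v^\top x_i=\alpha$ for poisoned points, as for a trigger on blank pixels. Let $\ell$ be differentiable, and let $\delta_i$ be its gradient in the first argument at sample $i$. Stationarity in $c$ and in $Wv$ gives
$$\sum_i\delta_i=0,\qquad \frac\alpha n\sum_{i\text{ poisoned}}\delta_i+\lambda Wv=0 .$$
Since $\nabla_xL=W^\top\delta_i$ at sample $i$,
$$\frac1n\sum_{i\text{ clean}}v^\top\nabla_xL(x_i,y_i)=\frac\lambda\alpha\|Wv\|^2. \tag{1}$$
The poison must keep pulling on $Wv$ to resist weight decay. It then also pulls on the bias, and the clean data must pull back. First-order identities of this type also underlie Boix-Adserà et al. [2025]. Once there is noise along $v$, an extra term appears in (1). That term is the input Hessian.

## 3 Stationarity approach to data backdooring

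Let $x=s+\xi\in\mathbb R^p$. The pair $(s,y)$ has any law in which $s$ is bounded and lies in a subspace $S$ of dimension $K$. The noise $\xi\sim N(0,\Sigma)$ is independent of $(s,y)$, and $\Sigma\succ0$ has condition number $\kappa$. This covers Gaussian mixtures with a common covariance, together with any relabelling and any triggers in $S$ that are applied independently of the noise.

The variable $y$ may also carry further inputs with an arbitrary law. The model is then needed only for one block of pixels.

We assume that $\ell$ is measurable, with $|\ell(h,y)|\le C(1+\|h\|)^C$. We study local minima of
$$\mathcal R(W,c)=\mathbb E\,\ell(Wx+c,y)+\tfrac\lambda2\|W\|_F^2 .$$
A local minimum over all network parameters is in particular one over $(W,c)$.

The function $G(u,y)=\mathbb E_\xi L(u+\xi,y)$ is smooth in $u$. Define
$$g=\nabla_uG(s,y),\qquad H=\mathbb E\,\nabla_u^2G(s,y).$$
For smooth networks with polynomially bounded derivatives, $g=\mathbb E[\nabla_xL\mid s,y]$ and $H=\mathbb E\nabla_x^2L$. For ReLU networks, $H$ includes the curvature at the kinks.

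**Definition 1.** A *ridge bank* is a matrix
$$W=\sum_{j=1}^m u_j\beta_j^\top,\qquad \beta_j=(b_j\Sigma+\lambda I)^{-1}\mu_j, \tag{2}$$
where $(u_j)$ is an orthonormal basis of $\mathbb R^m$, the $b_j$ are real, and $\mu_j\in S$.

**Theorem 3.1.** *In the above setting the following hold.*

*(i) At every local minimum of $\mathcal R$, the matrix $W$ is a ridge bank with all $b_j\ge0$, and*
$$H=\sum_j b_j\,\beta_j\beta_j^\top . \tag{3}$$

*(ii) Suppose that $\operatorname{Cov}(\mathbb E[s\mid y])$ has range $S$. Then every ridge bank with all $b_j\geq0$, together with the Hessian (3), occurs at the global minimum of a linear model with a convex quadratic loss.*

Under the condition in (ii), depth and non-convexity therefore produce no first layer and no mean input Hessian that multi-output ridge regression could not produce. Output $j$ has its own ridge parameter $\lambda/b_j\in(0,\infty]$.

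**Smearing of the poison.** For isotropic noise, (2) gives $\operatorname{rank}H\le K$. For general noise the rank can be larger, but the spectrum decays quickly.

**Corollary 3.2.** *Let $J=1+\lfloor\log_4\kappa\rfloor$. For each $k\ge1$ there is a subspace $V_k$ of dimension at most $kJK$, depending only on $\Sigma$, $S$ and $k$, with the following property. At every local minimum, and for both $M=H$ and $M=W^\top W$,*
$$\sum_{i>kJK}\lambda_i(M)\le\operatorname{tr}\big(\Pi_{V_k^\perp}M\big)\le 9^{-k}\operatorname{tr}M .$$
*The logarithm is necessary. For every $N$ there is an example with $K=1$ and $\kappa=100^{N-1}$ in which $H$ has $N$ non-zero eigenvalues, all within a factor $7$ of each other.*

Here $\Pi_V$ is the orthogonal projector onto $V$, and eigenvalues are listed in decreasing order. A single trigger can thus produce order $\log\kappa$ comparable eigenvalues, whose eigenvectors are filtered copies of it.

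**Alignment of the clean gradient.** Now let $s=s_0+\alpha\chi v$. The clean signal $s_0$ lies in a subspace $S_0$, and $\chi\in\{0,1\}$ marks the poisoned points, with $\mathbb P(\chi=1)=\theta<1$. The labels remain arbitrary. Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}\{\Sigma^kS_0:k\ge0\}$. As in Flynn et al. [2026], we take the trigger to be uncorrelated with the clean signal:
$$\Pi v=v. \tag{4}$$

Write $\mathbb E_0$ for expectation given $\chi=0$, and put $g_0=\mathbb E_0\,g$. This is the mean input gradient on the unpoisoned part of the data. Suppose that the logits are $f(x)=F(Wx+c)$, where $F$ is $\Lambda$-Lipschitz. We measure the effect of the trigger by
$$\Delta=\mathbb E_0\|f(x+\alpha v)-f(x)\| .$$

**Theorem 3.3.** *Assume (4), and consider any local minimum of $\mathcal R$. If $\theta=0$, then $g_0=0$ and $W\Pi=0$. For any $\theta<1$ the following hold.*

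*(i) Put $v_j=(b_j\Sigma+\lambda I)^{-1}v$. There are weights $w_j\ge0$ such that*
$$\Pi g_0=\sum_jw_jv_j,\qquad \Pi H\Pi=\alpha(1-\theta)\sum_jb_jw_j\,v_jv_j^\top .$$

*(ii) The clean gradient satisfies*
$$v^\top g_0\ \ge\ \frac\lambda\alpha\|W\Pi\|_F^2\ \ge\ \frac{\lambda\Delta^2}{\Lambda^2\alpha^3}. \tag{5}$$

*(iii) Suppose also that the network is piecewise linear, the loss is cross-entropy, and $\Delta>0$. Let $H_0$ be the $\mathbb E_0$-average of the almost-everywhere input Hessian, which is the one returned by automatic differentiation. Then*
$$v^\top H_0v\ \ge\ \frac{(v^\top g_0)^2}{\mathbb E_0[e^L-1]}>0 .$$
*If $v$ is an eigenvector of $\Sigma$, then $\Pi g_0$ is a positive multiple of $v$, and $\Pi H_0\Pi$ is a positive multiple of $vv^\top$.*

The bound (5) involves neither the poison fraction nor the noise level. For locally Lipschitz $L$, an average over $N$ unpoisoned samples estimates $g_0$ with mean squared error at most $\mathbb E_0\|\nabla_xL\|^2/N$. A trained backdoor is therefore visible from a number of samples polynomial in $\alpha$, $\Lambda$, $1/\lambda$, $1/\Delta$ and the gradient size. The handcrafted unit of Section 2.1 requires a number exponential in $\alpha^2/\sigma^2$.

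**Remark 3.4 (Generic triggers).** Condition (4) can be relaxed. Let $\epsilon$ be the supremum of $\lambda|v^\top(b\Sigma+\lambda I)^{-1}\mu|$ over $b\ge0$ and unit $\mu\in S_0$. Suppose that $\ell$ is $\Lambda'$-Lipschitz in $h$, and put $\zeta=\epsilon\Lambda'\mathbb E\|s_0\|/\lambda$. Then
$$v^\top g_0\ge\frac\lambda\alpha\Big(\frac{\Delta}{\Lambda\alpha}-\zeta\Big)_+^2-\Lambda'\zeta .$$
For uniformly random $v$, we have $\epsilon\to0$ in probability whenever $JK/p\to0$.

## 4 Rotational symmetry approach to data poisoning

Theorem 3.1 concerns the population risk. With $p$ comparable to $n$ and a large network, the empirical risk need not be close to it. We now work with the empirical risk directly.

Let $x_i=s_i+\xi_i$ for $i\le n$. The $s_i\in S$ and the $y_i$ are arbitrary and fixed, and the $\xi_i\sim N(0,\Sigma)$ are independent. Let $\omega$ range over all parameters other than $W$, including any bias. The objective is
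$$\widehat{\mathcal R}(W,\omega)=\frac1n\sum_{i=1}^n\ell_\omega(Wx_i,y_i)+\rho(\omega)+\frac\lambda2\|W\|_F^2 ,$$
where $0\le\ell_\omega\le1$, $\rho\ge0$ and $\inf\rho=0$. We assume that $\inf\widehat{\mathcal R}$ is a measurable function of the data, which holds for instance when each $\ell_\omega$ is continuous. The family $(\ell_\omega)$ is otherwise unrestricted, and it may be able to memorise the sample.

**Theorem 4.1.** *Fix $\lambda,\eta>0$, $K\ge1$ and $0<\sigma_-\le\tau'<\tau\le\sigma_+$. There are constants $q,C<\infty$ and $\varepsilon>0$, depending only on these numbers, such that the following holds for all $n$, $p$ and $m$.*

*Let $\dim S\le K$. Let $\Sigma$ have spectrum in $[\sigma_-,\sigma_+]$, with at least $q$ eigenvalues that are at least $\tau$. Let $P$ be its spectral projector onto the eigenvalues that are at most $\tau'$. Let $\mathcal A$ be a deterministic set of at most $e^{\varepsilon n}$ unit vectors in the range of $P$.*

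*Then, with probability at least $1-Ce^{-\varepsilon n}$, every $(\widehat W,\widehat\omega)$ with $\widehat{\mathcal R}(\widehat W,\widehat\omega)\le\inf\widehat{\mathcal R}+\varepsilon$ satisfies*
$$\max_{a\in\mathcal A}\|(\widehat W-W^\circ)a\|\le\eta$$
*for some matrix*
$$W^\circ=\sum_ju_j\big[(b_j\Sigma+\lambda I)^{-1}P\mu_j\big]^\top,\qquad \|W^\circ\|_F\le C .$$
*Here $(u_j)$ is an orthonormal basis, $\mu_j\in S$, $b_j\ge-\lambda/\tau$, and the inverses are taken on the range of $P$.*

The coefficients of $W^\circ$ may depend on the sample and on the minimiser. As with a deterministic equivalent, the approximation is tested against fixed vectors. The matrix $\widehat W$ may also contain a large overfitted component that no vector in $\mathcal A$ sees.

**Alignment of the first layer.** Let $S=S_0+\operatorname{span}(v)$, with $\Pi$ as in Section 3.

**Corollary 4.2.** *In Theorem 4.1, suppose that $v\in\mathcal A$ is an eigenvector of $\Sigma$ and that $\mathcal A$ lies in the range of $\Pi$. Then, on the same event,*
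$$\|\widehat Wa-(v^\top a)\,\widehat Wv\|\le2\eta\qquad\text{for all }a\in\mathcal A .$$
*If there is no poison, so that we may take $S=S_0$, then $\|\widehat Wa\|\le\eta$ for all $a\in\mathcal A$.*

This is the counterpart, for arbitrary later layers, of the alignment law $\beta^\top a\to C\,v^\top a$ of Granziol and Flynn [2025, Proposition 4.3]. Take $\mathcal A$ to contain all background pixels that satisfy the hypotheses. The corresponding columns of $\widehat W$ then reproduce the trigger with amplitude $\|\widehat Wv\|\ge\Delta/(\Lambda\alpha)$ and error $2\eta$. For a twice differentiable network, $\nabla_x^2L=\widehat W^\top(\nabla_h^2\ell)\widehat W$, so the input Hessian inherits this pattern wherever $\nabla_h^2\ell$ is bounded.

**Remark 4.3.** Theorem 4.1 says nothing when $\Sigma=I$, but that case follows from symmetry for a rotation-equivariant training procedure. The law of $\widehat W$ is then invariant under rotations fixing $S$. Hence $\mathbb E\|\widehat Wa\|^2\le\mathbb E\|\widehat W\|_F^2/(p-K)$ for every unit $a\perp S$.

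**Proof ideas for Theorem 4.1.** Rotate the whitened data while keeping the signal fixed, and apply the opposite rotation to the weights. Every pre-activation is unchanged, so only the penalty changes. The rotated data have the original law, and the optimal value concentrates. Hence no rotation in a family of small entropy can lower the penalty appreciably.

High-variance directions carry noise at little cost in weight norm, and we use them as a reservoir. This turns the constraint that a Gram matrix be preserved into the convex constraint that it not increase. The optimality conditions of the resulting convex problem are the ridge equations.

## 5 Conclusion, Broader Impact and Limitations

For a low-dimensional signal in Gaussian noise, weight decay gives a dense first layer the form of a ridge regression, regardless of the rest of the network. This holds exactly at population local minima. It holds approximately, in the sense of Theorem 4.1, at empirical near-minimisers. In the population setting it gives auditors a guarantee that an additive backdoor planted through the data shows in the clean input gradient.

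Convolutional first layers and class-dependent noise covariances are not covered, so the convolutional experiments of Granziol and Flynn lie outside our hypotheses. Theorem 4.1 does not cover every empirical local minimum, and it permits negative $b_j$. We do not compute $b_j$ or $\mu_j$, and so we give no formula for the attack success rate.

Theorem 3.3 treats one additive trigger. An attacker might try to evade it by adding correctly labelled partial triggers. Theorems 3.1 and 4.1 would still apply with a larger $S$, but our proof of (5) would not.

## References

B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38(4), 2017.

E. Boix-Adserà, N. Mallinar, J. B. Simon, and M. Belkin. The features at convergence theorem. Preprint, 2025.

D. R. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.

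D. Flynn, H. Y. Goldhirsh, J. P. Keating, and I. Seroussi. When stronger triggers backfire: A high-dimensional theory of backdoor attacks. arXiv:2605.22481, 2026.

S. Goldwasser, M. P. Kim, V. Vaikuntanathan, and O. Zamir. Planting undetectable backdoors in machine learning models. In *FOCS*, 2022.

D. Granziol. Safety-efficacy trade off: Robustness against data-poisoning. arXiv:2602.00822, 2026.

D. Granziol and D. Flynn. A linear approach to data poisoning. Preprint, 2025.

T. Gu, B. Dolan-Gavitt, and S. Garg. BadNets: Identifying vulnerabilities in the machine learning model supply chain. Preprint, 2017.

S. Hong, N. Carlini, and A. Kurakin. Handcrafted backdoors in deep neural networks. In *NeurIPS*, 2022.

K.-C. Li and N. Duan. Regression analysis under link violation. *Ann. Statist.*, 17(3), 1989.

B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, and L. Zdeborová. Learning Gaussian mixtures with generalized linear models: Precise asymptotics in high-dimensions. In *NeurIPS*, 2021.

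C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, and M. A. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. In *ICLR*, 2023.

I. Seddik and M. E. A. Seddik. Why backdooring neural networks is so easy? arXiv:2609.36117, 2026.

N. Tsikouras, Y. Pantis, I. Mitliagkas, and C. Tzamos. A derandomization framework for structure discovery: Applications in neural networks and beyond. In *ICLR*, 2026. arXiv:2510.19382.

M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, and F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. arXiv:2502.20003, 2025.

## A Proofs

### A.1 Proof of Theorem 3.1

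Since $\Sigma\succ0$, all derivatives below can be placed on the Gaussian density. Polynomial growth of $\ell$ and boundedness of $s$ justify differentiating under the expectation.

**Shifting the input.** Replacing $c$ by $c+Wu$ changes the expected loss to $\mathbb E\,G(s+u,y)$ and leaves the penalty unchanged. This function of $u$ has a local minimum at $0$, so
$$\mathbb E g=0,\qquad H\succeq0. \tag{6}$$

**Deforming the input.** Replace $W$ by $W(I+tA)$, with $A\in\mathbb R^{p\times p}$. Given $(s,y)$, this evaluates $L$ at a Gaussian vector with mean $(I+tA)s$ and covariance $(I+tA)\Sigma(I+tA)^\top$. The derivative of a Gaussian density in its covariance is half its Hessian in the mean. The derivative of $\mathcal R$ at $t=0$ is therefore
$$\mathbb E[g^\top As]+\tfrac12\operatorname{tr}\big(H(A\Sigma+\Sigma A^\top)\big)+\lambda\operatorname{tr}(W^\top WA).$$
It vanishes for every $A$, which gives
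$$H\Sigma+\lambda W^\top W=-\mathbb E[gs^\top]. \tag{7}$$

**Diagonalising.** The function $G(u,y)$ depends on $u$ only through $Wu$. Hence $g$ and the range of $H$ lie in the row space of $W$. With $W^+$ the pseudoinverse, set
$$\delta=(W^+)^\top g,\qquad B=(W^+)^\top HW^+ .$$
Then $g=W^\top\delta$ and $H=W^\top BW$. By (6), $\mathbb E\delta=0$ and $B\succeq0$. Multiplying (7) on the left by $(W^+)^\top$ yields
$$BW\Sigma+\lambda W=-\mathbb E[\delta s^\top].$$
Write $B=\sum_jb_ju_ju_j^\top$ with $(u_j)$ an orthonormal basis, and put $\beta_j=W^\top u_j$. Then
$$(b_j\Sigma+\lambda I)\beta_j=\mu_j,\qquad \mu_j:=-\mathbb E[(u_j^\top\delta)s]\in S. \tag{8}$$
This is (2), and $H=W^\top BW$ is (3).

**The converse.** Given a ridge bank with $b_j\ge0$, take
$$\ell(h,y)=\sum_j\Big(\tfrac12b_j(u_j^\top h)^2-(u_j^\top h)\psi_j(y)\Big),\qquad \psi_j(y)=a_j^\top\big(\mathbb E[s\mid y]-\mathbb Es\big).$$
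The risk is convex. After optimising the bias, $z=W^\top u_j$ is determined by the ridge normal equations
$$\big(b_j\Sigma+b_j\operatorname{Cov}(s)+\lambda I\big)z=\operatorname{Cov}(\mathbb E[s\mid y])\,a_j .$$
The vector $\mu_j+b_j\operatorname{Cov}(s)\beta_j$ lies in $S$, so we can choose $a_j$ to make it the right-hand side. Then $z=\beta_j$, and the input Hessian is (3). ∎

### A.2 Proof of Corollary 3.2

We use an elementary form of the rational approximation method for matrices with displacement structure [Beckermann and Townsend, 2017]. Let $t_i=2\cdot4^{i-1}\lambda_{\min}(\Sigma)$ for $1\le i\le J$, and put
$$\pi(z)=\prod_{i}(z+t_i)^k,\qquad \phi(z)=\prod_i\Big(\frac{z-t_i}{z+t_i}\Big)^k .$$
We have $|\phi|\le1$ on $[0,\infty]$. Every eigenvalue of $\Sigma$ is within a factor $2$ of some $t_i$, so $\|\phi(\Sigma)\|\le3^{-k}$. Define
$$V_k=\operatorname{span}\{\pi(\Sigma)^{-1}\Sigma^l\mu:\ 0\le l<kJ,\ \mu\in S\}.$$

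Let $\beta=(b\Sigma+\lambda I)^{-1}\mu$ with $b\ge0$ and $\mu\in S$, and let $t=\lambda/b\in(0,\infty]$. The polynomial $\pi(z)(1-\phi(t)\phi(z))$ has degree at most $kJ$. If $b>0$, it vanishes at $z=-t$. If $b=0$, its degree is less than $kJ$. In both cases, dividing it by $bz+\lambda$ leaves a polynomial of degree less than $kJ$. Thus $\beta-\phi(t)\phi(\Sigma)\beta\in V_k$, and
$$\operatorname{dist}(\beta,V_k)\le3^{-k}\|\beta\|. \tag{9}$$
Square (9) and sum over $j$, with weights $b_j$ for $H$ and weights $1$ for $W^\top W$. This gives the trace bound. The eigenvalue bound follows from Ky Fan's principle.

For the example, take $p=N$ and $\Sigma=\operatorname{diag}(\sigma_i)$ with $\sigma_i=100^i$. Let $\mu=(\sqrt{\sigma_i})_i$ and $v=\mu/\|\mu\|$. Give pure noise random binary labels, then add $\alpha v$ to part of one class and flip those labels. Theorem 3.1(ii) applies with $S=\operatorname{span}(v)$.

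Choose $b_j=\lambda/\sigma_j$ and $\mu_j=\sqrt\lambda\,\mu$. Then $H=E^2$, where $E_{ij}=\sqrt{\sigma_i\sigma_j}/(\sigma_i+\sigma_j)$. The diagonal entries of $E$ equal $1/2$, and its off-diagonal row sums are at most $2\sum_{l\ge1}10^{-l}=2/9$. Its eigenvalues therefore lie in $[5/18,13/18]$, and $(13/5)^2<7$. ∎

### A.3 Proof of Theorem 3.3 and Remark 3.4

If $\theta=0$, then $g_0=0$ by (6). Also $\mu_j\in S_0$ in (8), so $W\Pi=0$.

In general, put $\delta_0=\mathbb E_0\delta$, $d_j=u_j^\top\delta_0$ and $\bar\alpha=\alpha(1-\theta)$. Since $\mathbb E\delta=0$, we have $\mathbb E[\chi\delta]=-(1-\theta)\delta_0$. Equation (8) becomes
$$\beta_j=(b_j\Sigma+\lambda I)^{-1}\mu_j^0+\bar\alpha d_jv_j,\qquad \mu_j^0=-\mathbb E[(u_j^\top\delta)s_0]\in S_0 .$$
Write $W=W_{\rm c}+W_{\rm t}$ for the corresponding split, so that $W_{\rm t}=\bar\alpha\sum_jd_ju_jv_j^\top$. Because $b_j\ge0$, we have $v^\top v_j\ge\lambda\|v_j\|^2$. Hence
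$$\delta_0^\top W_{\rm t}v=\bar\alpha\sum_jd_j^2\,v^\top v_j\ge\frac\lambda{\bar\alpha}\|W_{\rm t}\|_F^2\ge\frac\lambda\alpha\|W_{\rm t}\|_F^2 . \tag{10}$$

**Parts (i) and (ii).** The projector $\Pi$ commutes with $\Sigma$, annihilates $S_0$, and fixes $v$ by (4). So $\Pi\beta_j=\bar\alpha d_jv_j$ and $W\Pi=W_{\rm t}$. Since $g_0=W^\top\delta_0=\sum_jd_j\beta_j$, part (i) holds with $w_j=\bar\alpha d_j^2$.

Next, $v^\top g_0=\delta_0^\top W_{\rm t}v$, so (10) gives the first inequality in (5). The second follows from $\Delta\le\Lambda\alpha\|Wv\|\le\Lambda\alpha\|W\Pi\|_F$.

**Part (iii).** At a point where $f$ is locally affine, let $\mathsf p$ be the softmax vector and let $z=\partial_vf(x)$. View $z$ as a random variable on the classes, with law $\mathsf p$. Then
$$\partial_v^2L=\operatorname{Var}_{\mathsf p}(z),\qquad \partial_vL=-\operatorname{Cov}_{\mathsf p}(z,\mathbf 1_y)/\mathsf p_y .$$
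By Cauchy–Schwarz,
$$(\partial_vL)^2\le\partial_v^2L\cdot\frac{1-\mathsf p_y}{\mathsf p_y}=\partial_v^2L\cdot(e^L-1).$$
As $L$ is Lipschitz, $v^\top g_0=\mathbb E_0\partial_vL$ and $\mathbb E_0e^L<\infty$. A second application of Cauchy–Schwarz gives the stated bound, which is positive by (5).

If $v$ is an eigenvector of $\Sigma$, then each $v_j$ is a positive multiple of $v$, and $W\Pi=(Wv)v^\top$. The last two claims follow.

**Remark 3.4.** The vector $\delta$ lies in the column space of $W$, and $|\delta^\top Wu|=|g^\top u|\le\Lambda'\|Wu\|$ for all $u$. Thus $\|\delta\|\le\Lambda'$, and
$$\|W_{\rm c}v\|\le\frac\epsilon\lambda\big\|\mathbb E[\delta s_0^\top]\big\|_F\le\zeta .$$
Now combine $v^\top g_0=\delta_0^\top W_{\rm t}v+\delta_0^\top W_{\rm c}v$ with (10) and with $\|W_{\rm t}\|_F\ge\|Wv\|-\zeta$. This gives the stated inequality.

Finally, (9) applied to $S_0$ gives $\epsilon\le\|\Pi_{V_k}v\|+3^{-k}$. For uniform $v$ we have $\mathbb E\|\Pi_{V_k}v\|^2\le kJK/p$. Letting $k$ grow slowly proves the last claim. ∎

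### A.4 Proof of Theorem 4.1

**Assumptions and notation.** Let $d=1/\tau'-1/\tau$. Fix $0<\gamma<\min(1,d/2)$, to be chosen at the end, and put $\varepsilon=\gamma^2$. Constants in $O(\cdot)$ depend only on $\lambda,\sigma_\pm,\tau,\tau'$, and not on $\gamma$.

Since $\inf\widehat{\mathcal R}\le1$, any near-minimiser has $\|\widehat W\|_F^2\le4/\lambda$. Put
$$U=\widehat W\Sigma^{1/2},\qquad A=\Sigma^{-1},\qquad T=\Sigma^{-1/2}S .$$
Then $\|U\|_F=O(1)$ and $\|\widehat W\|_F^2=\operatorname{tr}(UAU^\top)$.

Obtain $A'$ by rounding each eigenvalue of $A$ down to a multiple of $\gamma$. It commutes with $P$, satisfies $\|A-A'\|\le\gamma$, and has at most $J'=\lfloor1/(\gamma\sigma_-)\rfloor+1$ distinct eigenvalues. Let $r=J'K$, and define
$$Q(Y)=\operatorname{tr}(YA'Y^\top),\qquad D(Y)=Q(Y)-\tau^{-1}\|Y\|_F^2 .$$
On the range of $P$ we have $A'\succeq(1/\tau'-\gamma)I$. Therefore
$$D(Y)\ge\tfrac d2\|Y\|_F^2\qquad\text{whenever }Y=YP. \tag{11}$$

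**Step 1: deterministic subspaces.** Let $V_0$ be the span of the projections of $PT$ onto the eigenspaces of $A'$. For $a\in\mathcal A$, let $a^\perp$ be the component of $\Sigma^{-1/2}a$ orthogonal to $V_0$. Let $V_a$ be the span of the projections of $a^\perp$ onto the same eigenspaces.

Each of these spaces is $A'$-invariant, lies in the range of $P$, and has dimension at most $r$. Moreover $\Pi_{V_0}T=PT$. Since $V_0^\perp$ is $A'$-invariant, $V_a\perp V_0$, and hence $V_a\perp T$.

Next put $N=\lceil\gamma^{-2}\rceil$ and $q=J'(K+rN)$. Consider the span of the eigenvectors of $\Sigma$ with eigenvalue at least $\tau$. It meets some eigenspace of $A'$, with eigenvalue $a_0\le1/\tau$, in dimension at least $K+rN$. Inside that intersection choose mutually orthogonal $r$-dimensional subspaces $Z_1,\dots,Z_N$, all orthogonal to $T$. They are also orthogonal to the range of $P$.

For $V\in\{V_0\}\cup\{V_a:a\in\mathcal A\}$ and $Z\in\{Z_1,\dots,Z_N\}$, let $\mathcal G_{V,Z}$ be the orthogonal group of $(V\oplus Z)\cap T^\perp$, extended by the identity on the orthogonal complement. Its elements fix $T$ pointwise. It has a $\gamma$-net in operator norm of size at most $(3/\gamma)^{4r^2}$.

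**Step 2: rotations cannot lower the penalty.** Let $X$ be the data matrix and $\mathcal R^*(X)=\inf\widehat{\mathcal R}$. Changing one column of $X$ changes $\mathcal R^*$ by at most $1/n$. The bounded differences inequality [McDiarmid, 1989] gives
$$\mathbb P\big(|\mathcal R^*(X)-\mathbb E\mathcal R^*(X)|>\gamma\big)\le2e^{-2n\gamma^2}.$$

If an orthogonal matrix $R$ fixes $T$ pointwise, then $X^R=\Sigma^{1/2}R^\top\Sigma^{-1/2}X$ has the same law as $X$. The nets contain at most $(1+e^{\gamma^2n})N(3/\gamma)^{4r^2}$ points in total. So, with probability at least $1-Ce^{-\gamma^2n}$,
$$\mathcal R^*(X^R)\ge\mathcal R^*(X)-2\gamma\qquad\text{for every net point }R .$$
We work on this event, which does not depend on the choice of near-minimiser.

The weights $UR\Sigma^{-1/2}$ applied to $X^R$ produce the pre-activations $\widehat WX$. Using them with $\widehat\omega$ shows that
$$\mathcal R^*(X^R)\le\mathcal R^*(X)+\varepsilon+\tfrac\lambda2\big[\operatorname{tr}(URAR^\top U^\top)-\operatorname{tr}(UAU^\top)\big].$$
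Replacing $A$ by $A'$ costs $O(\gamma)$, and so does passing from a net to its group. Hence
$$Q(UR)\ge Q(U)-O(\gamma)\qquad\text{for all }V,\ Z\text{ and }R\in\mathcal G_{V,Z}. \tag{12}$$

**Step 3: a convex relaxation.** Fix $V$ and let $Y=U\Pi_V$. Call a matrix $Y'$ *admissible* if
$$Y'=Y'\Pi_V,\qquad Y'=Y\text{ on }\Pi_VT,\qquad Y'Y'^\top\preceq YY^\top .$$
We claim that
$$D(Y')\ge D(Y)-O(\gamma)\qquad\text{for every admissible }Y'. \tag{13}$$

The $Z_i$ are mutually orthogonal, so one of them, $Z$, satisfies $\|U\Pi_Z\|_F\le\gamma\|U\|_F$. The matrix $YY^\top-Y'Y'^\top$ lies between $0$ and $YY^\top$, so its rank is at most $r$. It therefore equals $Y''Y''^\top$ for some $Y''=Y''\Pi_Z$.

The matrices $Y$ and $Y'+Y''$ vanish on $(V\oplus Z)^\perp$, agree on $\Pi_VT$, and satisfy $YY^\top=(Y'+Y'')(Y'+Y'')^\top$. The orthogonal complement of $\Pi_VT$ in $V\oplus Z$ is $(V\oplus Z)\cap T^\perp$. The restrictions of the two matrices to that space thus have equal Gram matrices. It follows that $YR=Y'+Y''$ for some $R\in\mathcal G_{V,Z}$.

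Put $U_1=U-U\Pi_Z$. Both $V$ and $Z$ are $A'$-invariant, and $A'=a_0I$ on $Z$. Therefore
$$Q(U_1R)-Q(U_1)=Q(Y')+a_0\big(\|Y\|_F^2-\|Y'\|_F^2\big)-Q(Y)\le D(Y')-D(Y),$$
where we used $a_0\le1/\tau$ and $\|Y'\|_F\le\|Y\|_F$. Since $\|U-U_1\|_F=O(\gamma)$, inequality (12) gives (13).

**Step 4: directions without signal.** For $V=V_a$ we have $\Pi_VT=\{0\}$, so $Y'=0$ is admissible. By (11) and (13),
$$\|U\Pi_{V_a}\|_F=O(\sqrt\gamma). \tag{14}$$

**Step 5: the ridge equations.** Take $V=V_0$ and $Y=U\Pi_{V_0}$. The admissible set is compact and convex, and it contains $Y$. Let $Y_*$ be the unique minimiser of $D$ on it. Optimality gives $D(Y)-D(Y_*)\ge D(Y-Y_*)$. So (11) and (13) imply $\|Y-Y_*\|_F=O(\sqrt\gamma)$.

To avoid a constraint qualification, we penalise the semidefinite constraint. Let $Y_k$ minimise
$$D(Y')+k\,\big\|(Y'Y'^\top-YY^\top)_+\big\|_F^2$$
subject only to the two linear constraints, where $(\cdot)_+$ is the positive part of a symmetric matrix. The minimum is at most $D(Y_*)$. Hence the $Y_k$ are bounded, and every limit point is admissible with $D\le D(Y_*)$. Thus $Y_k\to Y_*$. Fix $k$ such that $\|Y_k-Y_*\|_F\le\sqrt\gamma$.

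The map $M\mapsto\|M_+\|_F^2$ is differentiable with gradient $2M_+$. Put $\Gamma=2k(Y_kY_k^\top-YY^\top)_+\succeq0$, and consider
$$Y_k(A'-\tau^{-1}I)+\Gamma Y_k .$$
The rows of this matrix lie in $V_0$. By the first-order condition they are orthogonal to $V_0\cap(PT)^\perp$, so they lie in $PT$.

Write $\Gamma=\sum_j\nu_ju_ju_j^\top$ with $(u_j)$ an orthonormal basis, and put $z_j=Y_k^\top u_j$. Then there are $\mu_j\in S$ with
$$\big(A'+(\nu_j-\tau^{-1})I\big)z_j=\lambda^{-1}P\Sigma^{-1/2}\mu_j .$$
Let $z_j^\circ$ solve the same equation in the range of $P$, with $A$ in place of $A'$. On that range, $A+(\nu_j-\tau^{-1})I\succeq dI$. Hence $\|z_j-z_j^\circ\|\le\gamma\|z_j\|/d$. The matrix $Y^\circ=\sum_ju_jz_j^{\circ\top}$ therefore satisfies
$$\|Y-Y^\circ\|_F=O(\sqrt\gamma). \tag{15}$$
With $b_j=\lambda(\nu_j-\tau^{-1})\ge-\lambda/\tau$, we have
$$\Sigma^{-1/2}z_j^\circ=(b_j\Sigma+\lambda I)^{-1}P\mu_j .$$
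So $W^\circ=Y^\circ\Sigma^{-1/2}$ has the required form, and $\|W^\circ\|_F=O(1)$.

**Step 6: conclusion.** For $a\in\mathcal A$,
$$(\widehat W-W^\circ)a=(Y-Y^\circ)\Sigma^{-1/2}a+Ua^\perp .$$
Here $a^\perp\in V_a$ and $\|a^\perp\|\le\sigma_-^{-1/2}$. By (14) and (15), the right-hand side has norm $O(\sqrt\gamma)$. Choosing $\gamma$ small enough makes it at most $\eta$. ∎

### A.5 Proof of Corollary 4.2

The matrix $(b_j\Sigma+\lambda I)^{-1}P$ is a function of $\Sigma$. It therefore maps $S_0$ into the kernel of $\Pi$, and it maps $v$ to a multiple of $v$. Hence $W^\circ a=(v^\top a)W^\circ v$ for every $a\in\mathcal A$. Applying Theorem 4.1 to both $a$ and $v$ gives the first claim. If $S=S_0$, then $W^\circ a=0$, which gives the second. ∎
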